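# Understanding the Risk of Mask-Based Pretraining through the Columns of the Pseudoinverse

Claude

*Autonomous unpublished manuscript*

## Abstract

Dong, Wang and Kluger model mask-based pretraining by minimum-norm regression on randomly masked features. Their main theorem gives the bias and variance of this regression for a spiked covariance whose spike may grow with the dimension. Its proof adds a ridge penalty, imports a non-asymptotic deterministic equivalent for the resolvent, and removes the penalty with a smallest singular value bound. We give a short proof that uses none of these steps. It works with the columns of the pseudoinverse, and its only imported estimate is Burkholder's martingale inequality. We obtain the same error rate, probability guarantee and range of spikes under weaker hypotheses. The same lemmas give their isotropic theorem on both sides of the interpolation threshold.

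## 1 Introduction

In mask-based pretraining, a model learns to predict hidden parts of its input from the visible parts, and its performance depends on how much is hidden. Dong, Wang and Kluger [1] explain this dependence through a high-dimensional linear model. Their main result [1, Theorem 2 and Corollary 1] computes the test risk for the covariance $\Sigma=I+\delta vv^\top$. A companion result [1, Theorem 1] treats $\Sigma=I$. Any proof faces two difficulties:

- (**No regularization**) The estimator involves a pseudoinverse, whereas the standard random matrix estimates concern resolvents. Passing between the two requires control of the bottom of the spectrum.
- (**A growing spike**) The strength $\delta$ may be almost as large as $\sqrt d$. The risk multiplies errors in the direction $v$ by $\delta$, so there is little room for estimates that deteriorate with $\|\Sigma\|$.

We handle both by looking at one column of the pseudoinverse at a time. Our contributions are as follows.

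1. We give a self-contained proof of both results of [1], with no local law, resolvent equivalent, singular value bound or ridge limit.
2. We observe that the span of the rows passes within essentially bounded distance of $\sqrt\delta\,v$. This makes the estimates on the pseudoinverse uniform in $\delta$ (Lemma 3).
3. We control the fluctuations of the masks by a quadratic inequality for the norm of an interpolant (Lemma 5).

## 2 Related works

**Theory of masked regression.** The only earlier proof of these theorems that we know is in [1]. It follows the vanishing-ridge method of Hastie et al. [2]. It uses an isotropic local law [3], a deterministic equivalent [4], properties of the associated fixed-point equation [5], and a smallest singular value bound [6]. Later works [7, 8] analyze different models of masked learning.

**Direct analysis of random projections.** The closest work in method is by Dereziński, Liang, Liao and Mahoney [9]. They compute the expected projection onto the kernel of a random matrix by deleting one row, and the computation of the mean in Lemma 4 follows their argument. Their theorem concerns the expectation only. It also requires fewer rows than the stable rank of the covariance, which fails here for a strong spike. Li and Sonthalia [10] work directly with pseudoinverses in a spiked regression model without masks.

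**Leave-one-out techniques.** Our remaining tools are classical. The pseudoinverse update goes back to Greville [11], and leave-one-out residual formulas for interpolants appear in [2, 12]. Our variance computation is a weighted form of the negative second moment identity of Tao and Vu [13]. The martingale decompositions are standard [14], and the notation $\prec$ is from [15].

## 3 Test risk of masked regression in high-dimensional linear models

### 3.1 Reduced linear model

Fix a masking ratio $p\in(0,1)$ and put $q=1-p$. As in [1], the regression uses $m=pn$ of the $n$ samples, with $d/n\to\gamma\in(0,\infty)$ and $d/m\to\tilde\gamma=\gamma/p\neq1$. By homogeneity we take the signal $\beta$ to be a unit vector and the noise variance to be a constant $\kappa$. Our risk is therefore the quantity $R/r^2$ of [1].

Let $\Sigma=I+\delta vv^\top$ with $\|v\|=1$ and $\delta\ge0$. The parameters $\beta,v,\delta$ are deterministic and may depend on $d$. For $a=1,\dots,m$, the masked features and the target are

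$$
x_a=z_a\odot(g_a+\sqrt\delta\,\xi_av),\qquad y_a=\beta^\top(g_a+\sqrt\delta\,\xi_av)+\varepsilon_a .
$$

Here $g_a\sim N(0,I_d)$, $\xi_a\sim N(0,1)$, the entries of $z_a$ are Bernoulli$(q)$, and $\varepsilon_a$ has mean zero and variance $\kappa$. All these variables are independent. Thus an unmasked sample has law $N(0,\Sigma)$, and a masked one has covariance

$$
\tilde\Sigma=q^2\Sigma+pq\operatorname{diag}(\Sigma)=qI+q^2\delta vv^\top+pq\delta\operatorname{diag}(v\odot v).\tag{1}
$$

Let $X$ be the matrix with rows $x_a^\top$, and let $\hat\beta=X^+y$. Writing $\|b\|_\Sigma^2=b^\top\Sigma b$, the test risk is $R=\mathbb E[\|\hat\beta-\beta\|_\Sigma^2\mid X]=B+V$, where

$$
B=\|\mathbb E[\hat\beta\mid X]-\beta\|_\Sigma^2,\qquad V=\operatorname{Tr}\big(\Sigma\operatorname{Cov}(\hat\beta\mid X)\big).
$$

An event has *overwhelming probability* if, for every $K$, it fails with probability at most $d^{-K}$ for all large $d$.

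### 3.2 Isotropic model

**Theorem 1** (Isotropic model). *Let $\delta=0$ and $0<\epsilon<1/2$. With overwhelming probability,*

$$
\left|R-\Big(1-\frac md\Big)_+-\frac{(p+\kappa)\min(m,d)}{q\,|d-m|}\right|\le d^{-\epsilon}.
$$

*In particular, almost surely,*

$$
R\to\begin{cases}\dfrac{(p+\kappa)\gamma}{q(p-\gamma)},&\gamma<p,\\[2ex]1-\dfrac p\gamma+\dfrac{p(p+\kappa)}{q(\gamma-p)},&\gamma>p.\end{cases}
$$

The proof is in Appendix B.2.

### 3.3 Spiked covariance model

As in [1], the spiked model is overparametrized: $\tilde\gamma>1$. Let $\mu>0$ be the unique solution of $\operatorname{Tr}\big(\tilde\Sigma(\tilde\Sigma+\mu I)^{-1}\big)=m$, and set

$$
T=\mu(\tilde\Sigma+\mu I)^{-1},\qquad \phi_\beta=\beta^\top T\beta,\qquad\phi_v=v^\top Tv,\qquad\psi=v^\top T\beta,
$$

$$
\theta=v^\top\beta,\qquad c=\frac{p\delta\theta}{1+q\delta},\qquad u=\frac{\operatorname{Tr}\big(\Sigma\tilde\Sigma(\tilde\Sigma+\mu I)^{-2}\big)}{m-\operatorname{Tr}\big(\tilde\Sigma^2(\tilde\Sigma+\mu I)^{-2}\big)}.
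$$

The bias and variance predicted in [1, Corollary 1] are

$$
\mathcal B=\phi_\beta+c^2(1-\phi_v)+\delta\big(c(1-\phi_v)-\psi\big)^2,\qquad\mathcal V=u\,(\kappa+p+cp\theta).
$$

The next statement is the main theorem of [1], with the limit made explicit. Appendix A.1 compares the two formulations and notes a misprint in [1].

**Corollary 1** (Test risk of the spiked covariance model). *Let $\alpha>0$ and $0<\epsilon<1/2$. Suppose that $\|v\|_4^4$ and $\|\beta\|_4^4$ are $O(d^{-\alpha})$, and that $\delta=O(d^{(\alpha-3\epsilon)/2})$. Then, with overwhelming probability,*

$$
|B-\mathcal B|+|V-\mathcal V|\le d^{-\epsilon}.
$$

*Hence $R-\mathcal B-\mathcal V\to0$ almost surely. If $\delta$ is fixed and $\theta$ converges, then $R$ converges almost surely to $\mathcal B+\mathcal V$ evaluated at the limit of $\theta$ and at*

$$
\phi_v=\frac{\tilde\gamma-1}{\tilde\gamma+q\delta},\quad\psi=\theta\phi_v,\quad\phi_\beta=(1-\theta^2)\Big(1-\frac1{\tilde\gamma}\Big)+\theta^2\phi_v,\quad u=\frac1{q(\tilde\gamma-1)}.\tag{2}
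$$

This follows from the more general Theorem 2 in Appendix B.3. The key fact is that every row of $X$ has squared distance close to $q(d-m)$ from the span of the other rows. All columns of $X^+$ therefore have nearly the same length, which gives the variance. Substituting the same distances into $X^+X$ gives a linear equation for its mean, which gives the bias.

## 4 Conclusions

The risk formulas of [1] follow from elementary projection identities and one martingale inequality. The resulting bound also requires less delocalization. For fixed $\delta$, the formulas hold for every signal $\beta$ once $\|v\|_\infty$ decays polynomially.

**Limitations.** The argument uses that $\tilde\Sigma-qI$ has small trace, so it does not cover general covariances. As in [1], the threshold $\gamma=p$ is excluded.

## References

[1] M. Dong, L. Wang, Y. Kluger. Understanding and enhancing mask-based pretraining towards universal representations. NeurIPS 2025. arXiv:2509.21650.

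[2] T. Hastie, A. Montanari, S. Rosset, R. J. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. *Ann. Statist.* 50, 2022.

[3] A. Bloemendal, L. Erdős, A. Knowles, H.-T. Yau, J. Yin. Isotropic local laws for sample covariance and generalized Wigner matrices. *Electron. J. Probab.* 19, 2014.

[4] T. Misiakiewicz, B. Saeed. A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. Preprint, 2024.

[5] A. Knowles, J. Yin. Anisotropic local laws for random matrices. *Probab. Theory Related Fields* 169, 2017.

[6] P. Yaskov. Lower bounds on the smallest eigenvalue of a sample covariance matrix. *Electron. Commun. Probab.* 19, 2014.

[7] A. Wortsman, F. Gerace, B. Loureiro, Y. M. Lu. A random matrix theory of masked self-supervised regression. arXiv:2601.23208.

[8] J. Medina Moreira, L. Bardone, L. Zdeborová. The hidden advantage of mask resampling: a theory of masked autoencoders. arXiv:2610.01578.

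[9] M. Dereziński, F. Liang, Z. Liao, M. W. Mahoney. Precise expressions for random projections: low-rank approximation and randomized Newton. NeurIPS 2020. Corrected version, arXiv:2006.10653.

[10] J. Li, R. Sonthalia. Risk phase transitions in spiked regression: alignment driven benign and catastrophic overfitting. arXiv:2510.01414.

[11] T. N. E. Greville. Some applications of the pseudoinverse of a matrix. *SIAM Rev.* 2, 1960.

[12] D. Shen, D. Song, P. Ding, J. S. Sekhon. Benign overfitting beyond prediction: the ordinary least squares interpolator. arXiv:2309.15769.

[13] T. Tao, V. Vu, with an appendix by M. Krishnapur. Random matrices: universality of ESDs and the circular law. *Ann. Probab.* 38, 2010.

[14] Z. Bai, J. W. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer, 2010.

[15] L. Erdős, A. Knowles, H.-T. Yau. Averaging fluctuations in resolvents of random band matrices. *Ann. Henri Poincaré* 14, 2013.

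[16] D. L. Burkholder. Distribution function inequalities for martingales. *Ann. Probab.* 1, 1973.

## A Additional text

### A.1 Further discussion of the original statement

**Gaussian samples.** The main text of [1] specifies only the mean and covariance of the samples. The bias and variance in its theorems come from [1, Lemma 1], which uses the Gaussian conditional law. We have made this assumption explicit.

**Normalization of the variance.** In [1, Definition 1], the numerator and denominator of $u$ are divided by $d$, but the factor $1/d$ is missing from the term $\delta v^\top\tilde\Sigma(\tilde\Sigma+\mu I)^{-2}v$. For fixed $\delta>0$ this changes the limit. We prove the version printed in [1, Corollary 1], which is therefore the correct one.

**Spectral measures.** The limit in [1] is stated for a given $\delta$, assuming weak convergence of the spectral distribution of $\tilde\Sigma$ and of its spectral measures for the pairs $(\beta,\beta)$, $(\beta,v)$ and $(v,v)$. The measure for $(\beta,v)$ has total mass $\theta$, so this assumption implies ours. All these measures are supported in $[q,q(1+\delta)]$, and $\mu\to q(\tilde\gamma-1)>0$ by (10) below. The integrals expressing $\mathcal B$ and $\mathcal V$ therefore pass to the limit, and the limit in [1] agrees with (2).

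### A.2 Background on concentration

We use one standard inequality, namely Burkholder's square function inequality [16] combined with Minkowski's inequality. For martingale differences $\Delta_i$ and $\ell\ge2$,

$$
\Big\|\sum_i\Delta_i\Big\|_{L^\ell}^2\le C_\ell\sum_i\|\Delta_i\|_{L^\ell}^2.\tag{3}
$$

In particular, (3) applies to independent centered variables.

We write $Y\prec\omega$, or $Y=O_\prec(\omega)$, if for every $\tau>0$ we have $|Y|\le d^\tau\omega$ with overwhelming probability. The probability bounds below are uniform in the indices and in the deterministic vectors and matrices involved. By a union bound, $\prec$ is transitive, respects products, and respects sums of polynomially many terms.

Let $\omega$ be deterministic. If $\|Y\|_{L^\ell}\prec\omega$ for every $\ell$, then $Y\prec\omega$ by Markov's inequality. The converse holds if $\omega\ge1/d$ and each $\|Y\|_{L^\ell}$ is polynomially bounded in $d$, by Cauchy–Schwarz on the exceptional event. In that case we may take expectations in $Y\prec\omega$.

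## B Additional theoretical results and proofs

### B.1 Statement and proof of technical lemmas

**Lemma 1** (Conditional law of the targets). *Put*

$$
t_a=\sum_j(1-z_{aj})v_j\beta_j,\qquad k_a=\sum_jz_{aj}v_j^2,\qquad c_a=\frac{\delta t_a}{1+\delta k_a}.
$$

*Given $X$, the $y_a$ are independent, with means $x_a^\top(\beta+c_av)$ and variances*

$$
s_a=\kappa+\sum_j(1-z_{aj})\beta_j^2+c_at_a.
$$

*Proof.* The pairs $(x_a,y_a)$ are independent, and $x_a$ determines $z_a$ almost surely. We have

$$
y_a=x_a^\top\beta+\sqrt\delta\,t_a\xi_a+\sum_j(1-z_{aj})\beta_jg_{aj}+\varepsilon_a .
$$

Given $z_a$, the last two terms are independent of $(x_a,\xi_a)$. Given $x_a$, the density of $\xi_a$ is proportional to $\exp\big(-\tfrac12(1+\delta k_a)\xi^2+\sqrt\delta\,\xi\,x_a^\top v\big)$. Its mean is thus $\sqrt\delta\,x_a^\top v/(1+\delta k_a)$, and its variance is $1/(1+\delta k_a)$. ∎

Let $w_1,\dots,w_m$ be the columns of $X^+$. Since $\hat\beta=\sum_ay_aw_a$, Lemma 1 gives

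$$
V=\sum_as_a\|w_a\|_\Sigma^2.\tag{4}
$$

The remaining lemmas use the following assumption.

**Assumption 1** (Moderate spike). $\tilde\gamma>1$ and $\delta\|v\|_4^2=O(1)$.

Since $\|v\|_4^2\ge\max(d^{-1/2},\|v\|_\infty^2)$, it implies

$$
\delta=O(\sqrt d),\qquad\sqrt\delta\,\|v\|_\infty=O(1).\tag{5}
$$

**Lemma 2** (One masked row). *Let the vector $b$ and the symmetric matrix $A$ be independent of $x_a$, with $\|A\|=O(1)$. Then*

$$
x_a^\top b\prec\|b\|_\Sigma,\qquad x_a^\top Ax_a=q\operatorname{Tr}A+O_\prec(\sqrt d).
$$

*Proof.* By conditioning, we may take $b$ and $A$ to be deterministic. Write $x_a=\zeta+\sqrt\delta\,\xi_av'$, where $\zeta=z_a\odot g_a$ and $v'=z_a\odot v$. Given $z_a$, the variables $\zeta^\top b$ and $\zeta^\top Av'$ are centered Gaussians with variances at most $\|b\|^2$ and $\|A\|^2$. By (3), $b^\top v'=q\,b^\top v+O_\prec(\|v\|_\infty\|b\|)$. With (5), these facts give

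$$
x_a^\top b\prec\|b\|+\sqrt\delta\,|b^\top v|\le2\|b\|_\Sigma,\qquad x_a^\top Ax_a-\zeta^\top A\zeta\prec\sqrt\delta+\delta=O(\sqrt d).
$$

The $\zeta_j$ are independent and centered with variance $q$, so

$$
\zeta^\top A\zeta-q\operatorname{Tr}A=\sum_j\Big(A_{jj}(\zeta_j^2-q)+2\zeta_j\sum_{i<j}A_{ij}\zeta_i\Big)
$$

is a sum of martingale differences. Each has $L^\ell$ norm $O(1)$ by (3), because the columns of $A$ have bounded length. A second use of (3) shows that the sum is $O_\prec(\sqrt d)$. ∎

Let $Q=I-X^+X$ be the orthogonal projection onto $\ker X$. Let $Q_a$ be the same projection with row $a$ deleted, so that $Q_a$ is independent of $x_a$. Then $D_a=x_a^\top Q_ax_a$ is the squared distance from $x_a$ to the span of the other rows.

**Lemma 3** (Columns of the pseudoinverse). *With overwhelming probability the rows of $X$ are linearly independent, and then*

$$
w_a=Q_ax_a/D_a,\qquad Q_a-Q=D_aw_aw_a^\top.\tag{6}
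$$

*Moreover, for deterministic $b$ with $\|b\|\le1$,*

$$
D_a=q(d-m)+O_\prec(\sqrt d),\qquad b^\top w_a\prec\frac1d,\qquad\sqrt\delta\,v^\top w_a\prec\frac1d.\tag{7}
$$

*In particular,*

$$
\|w_a\|_\Sigma^2=\frac1{D_a}+\delta(v^\top w_a)^2=\frac{1+O_\prec(d^{-1/2})}{q(d-m)}.\tag{8}
$$

*Proof.* Lemma 2 gives $D_a=q\operatorname{Tr}Q_a+O_\prec(\sqrt d)$, and $\operatorname{Tr}Q_a\ge d-m+1$ always holds. So with overwhelming probability all $D_a$ are positive. The rows are then linearly independent and $\operatorname{Tr}Q_a=d-m+1$, which proves the estimate for $D_a$.

The vector $Q_ax_a/D_a$ lies in the row space, has inner product $1$ with $x_a$, and is orthogonal to the other rows. It therefore equals $w_a$, and $Q_a-Q$ is the projection onto its span. This proves (6).

Next, the average $\bar x=\frac1{m-1}\sum_{i\ne a}\xi_ix_i$ satisfies $Q_a\bar x=0$ and $\mathbb E\bar x=q\sqrt\delta\,v$. By (5), each $\xi_ix_{ij}$ has $L^\ell$ norm $O(1)$. By (3), each coordinate of $\bar x-\mathbb E\bar x$ is then $O_\prec(d^{-1/2})$. Hence

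$$
q\sqrt\delta\,\|Q_av\|=\|Q_a(\bar x-\mathbb E\bar x)\|\le\|\bar x-\mathbb E\bar x\|\prec1.\tag{9}
$$

For any deterministic $b$, it follows that

$$
\|Q_ab\|_\Sigma^2\le\|Q_ab\|^2\big(1+\delta\|Q_av\|^2\big)\prec\|Q_ab\|^2.
$$

Lemma 2 now gives $b^\top w_a=x_a^\top Q_ab/D_a\prec\|Q_ab\|/d$. This is $O_\prec(1/d)$ when $\|b\|\le1$, and by (9) also when $b=\sqrt\delta\,v$. ∎

**Lemma 4** (Projection onto the kernel). *We have*

$$
0\le m\mu-q(d-m)\le q\delta.\tag{10}
$$

*For deterministic $b,b'$ of norm at most one, $b^\top(Q-T)b'\prec d^{-1/2}$.*

*Proof.* The definition of $\mu$ gives $\operatorname{Tr}T=d-m$ and $\operatorname{Tr}(\tilde\Sigma T)=m\mu$. Thus $m\mu-q(d-m)=\operatorname{Tr}\big((\tilde\Sigma-qI)T\big)$. By (1), $\tilde\Sigma-qI$ is positive semidefinite with trace $q\delta$. The eigenvalues of $T$ lie in $[0,1]$, so (10) follows. In particular, $\mu\to q(\tilde\gamma-1)>0$ and $m\mu/D_a=1+O_\prec(d^{-1/2})$.

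*Fluctuations.* By (6) and (7),

$$
b^\top(Q_a-Q)b'\prec1/d.\tag{11}
$$

The left side is bounded, so (11) also holds in every $L^\ell$. Let $\mathbb E_a$ denote expectation given the first $a$ rows. Since $(\mathbb E_a-\mathbb E_{a-1})Q_a=0$, inequality (3) gives

$$
b^\top(Q-\mathbb EQ)b'=\sum_a(\mathbb E_a-\mathbb E_{a-1})\,b^\top(Q-Q_a)b'\prec d^{-1/2}.
$$

*Mean.* Put $h=Tb'$. Then $\tilde\Sigma h=\mu(b'-h)$, and both $h$ and $b'-h$ have norm at most one. Hence $q^2\|h\|_\Sigma^2\le h^\top\tilde\Sigma h\le\mu$, and $x_a^\top h\prec1$ by Lemma 2. From $I-Q=\sum_aw_ax_a^\top$ and Lemma 3,

$$
b^\top(I-Q)h=\sum_a(b^\top w_a)(x_a^\top h)=\frac1{m\mu}\sum_ab^\top Q_ax_ax_a^\top h+O_\prec(d^{-1/2}).
$$

The error term is always at most $1+(m\mu)^{-1}\sum_a\|x_a\|^2$ in absolute value, so we may take expectations. Independence gives $\mathbb E[Q_ax_ax_a^\top]=\mathbb E[Q_1]\tilde\Sigma$, and so

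$$
b^\top h-b^\top\mathbb E[Q]h=b^\top\mathbb E[Q_1](b'-h)+O_\prec(d^{-1/2}).
$$

By (11) we may replace $Q_1$ with $Q$. The terms $b^\top\mathbb E[Q]h$ then cancel, leaving $b^\top Tb'=b^\top\mathbb E[Q]b'+O_\prec(d^{-1/2})$. ∎

**Lemma 5** (Small labels have a small interpolant). *Let $f_a=F(x_a)$ for a deterministic function $F$, which may depend on $d$. If $f_a\prec\rho$ for a deterministic $\rho$, then $\|X^+f\|_\Sigma\prec\rho$.*

*Proof.* Put $e=X^+f=\sum_af_aw_a$. By (7), $\sqrt\delta\,v^\top e\prec\rho$, so it remains to bound $\|e\|$.

Define $e^{(a)}$ in the same way with row $a$ deleted. It is independent of $x_a$, and the same argument with $m-1$ rows gives $\sqrt\delta\,v^\top e^{(a)}\prec\rho$. When the rows are linearly independent,

$$
e=e^{(a)}+(f_a-x_a^\top e^{(a)})\,w_a,
$$

because the right side lies in the row space and fits all $m$ labels. Its two terms are orthogonal. Therefore $\|e^{(a)}\|\le\|e\|$ and $w_a^\top e=(f_a-x_a^\top e^{(a)})/D_a$.

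By Lemma 2, $x_a^\top e^{(a)}\prec\|e^{(a)}\|_\Sigma\prec\|e\|+\rho$. Consequently,

$$
\|e\|^2=\sum_af_a\,w_a^\top e=\sum_a\frac{f_a(f_a-x_a^\top e^{(a)})}{D_a}\prec\rho\,(\rho+\|e\|).
$$

Finally, $\|e\|^2\le d^\tau\rho(\rho+\|e\|)$ implies $\|e\|\le2d^\tau\rho$. ∎

### B.2 Proof of Theorem 1

*Proof.* Here $\delta=0$, so $c_a=0$ and $\mathbb E[y\mid X]=X\beta$. Thus $B=\beta^\top Q\beta$.

*The case $\tilde\gamma>1$.* The matrix $T$ is a multiple of $I$ with trace $d-m$, so Lemma 4 gives $B=1-m/d+O_\prec(d^{-1/2})$. Applying (3) to the independent rows,

$$
\frac1m\sum_a\sum_j(1-z_{aj})\beta_j^2=p+O_\prec(d^{-1/2}).\tag{12}
$$

Then (4) and (8) give $V=\frac{(p+\kappa)m}{q(d-m)}+O_\prec(d^{-1/2})$.

*The case $\tilde\gamma<1$.* The entries of $X$ are i.i.d., so Lemmas 2 and 3 apply to $X^\top$. Denote the corresponding objects by $x^i,Q^i,D^i,w^i$ for $i\le d$. Thus $x^i$ is a column of $X$, $w^i$ is a row of $X^+$, and $D^i=q(m-d)+O_\prec(\sqrt d)$. With overwhelming probability $X$ has full column rank, and then $B=0$.

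Let $S_j$ be the $m\times m$ diagonal matrix with entries $\kappa+1-z_{aj}$. It depends only on column $j$. By Lemma 1,

$$
V=\sum_j\beta_j^2\sum_i(w^i)^\top S_jw^i.
$$

The term with $i=j$ is $O_\prec(1/d)$. For $i\ne j$,

$$
\begin{aligned}
(x^i)^\top Q^iS_jQ^ix^i&=q\operatorname{Tr}(Q^iS_j)+O_\prec(\sqrt d)\\
&=q\operatorname{Tr}(Q^jS_j)+O_\prec(\sqrt d)\\
&=q(\kappa+p)(m-d)+O_\prec(\sqrt d).
\end{aligned}
$$

The first line is Lemma 2. The second holds because $Q^i-Q^j$ is a difference of two rank-one projections, by (6). The third follows from (3) given $Q^j$, which is independent of $S_j$. Dividing by $(D^i)^2$ and summing gives $V=\frac{(p+\kappa)d}{q(m-d)}+O_\prec(d^{-1/2})$.

In both cases, the almost sure limit follows from the Borel–Cantelli lemma. ∎

### B.3 Statement and proof of Theorem 2

**Theorem 2** (Spiked covariance model). *Suppose Assumption 1 holds, and put $\eta=\|v\odot v\|+\|v\odot\beta\|$. Then*

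$$
|B-\mathcal B|+|V-\mathcal V|\prec d^{-1/2}+\delta\eta.
$$

*Proof.* We use the bounds $d^{-1/2}\le\eta\le2$, $|t_a|\le1$ and $|c|\le\min(\delta,p/q)$.

*The masks.* By (3), $t_a-p\theta\prec\eta$ and $k_a-q\prec\|v\|_4^2\le\eta$. Assumption 1 then gives $\delta(k_a-q)\prec1$, and hence $1+\delta\prec1+\delta k_a$. Therefore

$$
c_a-c=\frac{\delta\,[(t_a-p\theta)-c(k_a-q)]}{1+\delta k_a}\prec\frac{\delta\eta}{1+\delta}.\tag{13}
$$

*Bias.* By Lemma 1, $\mathbb E[y\mid X]=X(\beta+cv)+f$, where $f_a=(c_a-c)\,x_a^\top v$ is a function of $x_a$. Thus

$$
\mathbb E[\hat\beta\mid X]-\beta=b_0+X^+f,\qquad b_0=c(I-Q)v-Q\beta.
$$

Put $\rho=\delta\eta/\sqrt{1+\delta}$. Lemma 2 and (13) give $f_a\prec\rho$, so $\|X^+f\|_\Sigma\prec\rho$ by Lemma 5. Both $\|b_0\|_\Sigma$ and $\rho$ are $O(\sqrt{1+\delta})$. Expanding the square,

$$
B-\|b_0\|_\Sigma^2\prec\rho\sqrt{1+\delta}=\delta\eta.
$$

Since $Q$ is an orthogonal projection,

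$$
\|b_0\|_\Sigma^2=\beta^\top Q\beta+c^2(1-v^\top Qv)+\delta\big(c(1-v^\top Qv)-v^\top Q\beta\big)^2.
$$

Replacing $Q$ with $T$ turns this expression into $\mathcal B$. All the bilinear forms and $c$ are bounded, so by Lemma 4 the replacement costs $O_\prec((1+\delta)d^{-1/2})$. This suffices because $\delta d^{-1/2}\le\delta\eta$.

*Variance.* We have $c_at_a-cp\theta=(c_a-c)t_a+c(t_a-p\theta)\prec\delta\eta$. Together with (12), which involves only the masks, this gives

$$
\frac1m\sum_as_a=\kappa+p+cp\theta+O_\prec(d^{-1/2}+\delta\eta).
$$

By (4), (8) and (10),

$$
V=\frac{\kappa+p+cp\theta}{\mu}+O_\prec(d^{-1/2}+\delta\eta).
$$

It remains to compare $u$ with $1/\mu$. Put $N=\tilde\Sigma(\tilde\Sigma+\mu I)^{-2}$. By the equation defining $\mu$, the denominator of $u$ equals $\mu\operatorname{Tr}N$. Hence

$$
u=\frac1\mu\Big(1+\frac{\delta\,v^\top Nv}{\operatorname{Tr}N}\Big).
$$

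Here $\|N\|\le1/\mu$ and $\mu^2\operatorname{Tr}N\ge q\operatorname{Tr}(T^2)\ge q(d-m)^2/d$. So $u-1/\mu=O(\delta/d)=O(d^{-1/2})$. ∎

*Proof of Corollary 1.* By Cauchy–Schwarz, $\eta\le\|v\|_4^2+\|v\|_4\|\beta\|_4=O(d^{-\alpha/2})$. Hence $\delta\eta=O(d^{-3\epsilon/2})$, and in particular Assumption 1 holds. Theorem 2 gives

$$
|B-\mathcal B|+|V-\mathcal V|\prec d^{-1/2}+d^{-3\epsilon/2}.
$$

Both $1/2$ and $3\epsilon/2$ exceed $\epsilon$, which proves the stated bound. The Borel–Cantelli lemma gives $R-\mathcal B-\mathcal V\to0$ almost surely.

Now let $\delta$ be fixed. The last term of (1) tends to zero in operator norm, and $\mu\to q(\tilde\gamma-1)$. Therefore, in operator norm,

$$
T=\Big(1-\frac1{\tilde\gamma}\Big)(I-vv^\top)+\frac{\tilde\gamma-1}{\tilde\gamma+q\delta}\,vv^\top+o(1).
$$

Together with $u=1/\mu+o(1)$, this gives (2). ∎
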